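\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inv}{inv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\lceil #1\rceil_{2}}

\title{Average Consensus:\\ Optimal Convergence Times for Rules That Preserve the Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many uses of average consensus require the estimates to have the right average in every round, and not only in the limit. We determine the cost of this invariant for $n$ deterministic, anonymous agents that know nothing about their network and that broadcast before learning who their neighbors are. The links are bidirectional and form a connected graph that may change in every round. In this model, the MaxMetropolis algorithm of Charron-Bost and Lambein-Monette reaches relative error $\eps$ in $O(n^4\log(n/\eps))$ rounds.

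We give a linear rule of the same kind that needs $O(n^3\log(n/\eps))$ rounds and $O(\log\log n)$ bits besides the estimate. It tolerates asynchronous starts and arbitrarily long disconnections. We also give a nonlinear rule that needs $O(n^2\log(n/\eps))$ rounds; it uses a round counter and a simultaneous start. Both bounds are optimal for $\eps\le 1/n$. Indeed, whatever its memory and message size, an algorithm of this model that preserves the average needs $\Omega(n^2\log(1/\eps))$ rounds, and $\Omega(n^3\log(1/\eps))$ rounds if its estimates are linear in the inputs. For rules in which each transfer is determined by the two messages that cross a link, the bound $\Theta(n^2\log(n/\eps))$ is tight for all $\eps<1$.
\end{abstract}

\section{Introduction}

\subsection{Averaging over changing links}

Each of $n$ agents holds a real input $\mu_i$ and maintains an estimate $x_i(t)$. In the \emph{average consensus} problem, all estimates must converge to the mean $\overline\mu$ of the inputs. The classical solutions move some quantity along each link, so that one endpoint gains what the other loses. The estimates then have mean $\overline\mu$ at all times. This is indispensable when they stand for a conserved resource, as in load balancing. It also lets a larger procedure interrupt the averaging, modify the estimates and resume without introducing a bias.

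The endpoints of a link must agree on the amount moved. This is delicate when the network changes unpredictably and an agent broadcasts before it learns its neighborhood, because an amount that is safe for two neighbors is too large for $n$. The Metropolis rule~\cite{xbl} adapts the amounts to the current degrees and converges in $O(n^2\log(n/\eps))$ rounds, but these degrees are not available in time. Charron-Bost and Lambein-Monette~\cite{cblm,cblm22} replaced them with the largest degrees seen in the past. Their MaxMetropolis algorithm needs no identifiers and no knowledge of the network, and converges in $O(n^4\log(n/\eps))$ rounds. We know of no better earlier bound for an algorithm that preserves the average under these assumptions.

\subsection{Contribution}

We improve this bound and show how far it can be improved. We keep the model of~\cite{cblm}: the agents are deterministic and anonymous, they know nothing about the network, and the communication graph is bidirectional and connected in each round.

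The \emph{FloodMetropolis} algorithm differs from MaxMetropolis in one respect: agents round their degree bounds to powers of two and adopt those of their neighbors. It remains a linear rule with symmetric weights. Its convergence time is $O(n^3\log(n/\eps))$, and $O(dn^2\log(n/\eps))$ when all degrees are at most $d$ (Theorem~\ref{thm:flood}). The overhead drops from $\log n$ to $\log\log n+O(1)$ bits. If the graph is connected only over windows of unknown, unbounded length, the same bounds hold with windows counted in place of rounds.

The \emph{MaxStep} algorithm lets the weights depend on the estimates. Each link carries a step from its higher to its lower endpoint, and the agents learn how fast the steps may shrink. It converges in $O(n^2\log(n/\eps))$ rounds (Theorem~\ref{thm:step}), as the Metropolis rule would. It needs a simultaneous start and a round counter.

We then prove lower bounds for \emph{all} algorithms of the model that preserve the average, with no limit on memory or messages. They need $\Omega(n^2\log(1/\eps))$ rounds, and $\Omega(n^3\log(1/\eps))$ rounds if their estimates are linear in the inputs (Theorem~\ref{thm:lower}). Thus momentum terms and auxiliary variables cannot make a linear algorithm of this kind faster than cubic. For the narrower classes to which our two algorithms belong, defined in Section~\ref{sec:rules}, the factor $n$ inside the logarithm is necessary too (Theorem~\ref{thm:logn}). So are the $\log\log n$ extra bits of FloodMetropolis (Proposition~\ref{prop:bits}).

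\begin{center}
\begin{tabular}{lll}
\toprule
Class of algorithms & Upper bound & Lower bound\\
\midrule
weight algorithms & $O(n^3\log(n/\eps))$ & $\Omega(n^3\log(n/\eps))$\\
linear, average-preserving & $O(n^3\log(n/\eps))$ & $\Omega(n^3\log(1/\eps))$\\
exchange algorithms & $O(n^2\log(n/\eps))$ & $\Omega(n^2\log(n/\eps))$\\
average-preserving & $O(n^2\log(n/\eps))$ & $\Omega(n^2\log(1/\eps))$\\
\bottomrule
\end{tabular}
\end{center}
MaxMetropolis belongs to all four classes.

\subsection{Related works}

The average can also be obtained by reconstructing the frequencies of the inputs. With history trees, Di Luna and Viglietta~\cite{dlv} do so in $2n$ rounds, using messages of polynomial size. Castronuovo, Dennunzio and Margara~\cite{cdm} stabilize in $O(n^2)$ rounds without any knowledge of the network, for inputs and messages of $O(\log n)$ bits. Their agents store a table of $O(n\log n)$ bits. We do not improve on these round counts. These algorithms do not keep the average invariant, and Theorem~\ref{thm:lower} shows that no algorithm that is exact in finite time can do so in this model. Our agents, moreover, store a constant number of variables.

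When a common bound on the degrees is known, constant weights give cubic convergence, by the analysis of Nedi\'c et al.~\cite{noot}, which we use. Counting algorithms with a leader guess such a bound and restart when the guess fails~\cite{km,befghk}. A rule that preserves the average cannot discard its past transfers in this way, and our work lies in bounding the harm done by wrong guesses. The idea of letting the weights be temporarily non-convex, with a telescoping bound on the damage, comes from~\cite{cblm}. Load balancing in dynamic networks takes quadratic time, up to logarithmic factors, when neighbors can negotiate within a round~\cite{dfgn,gmps}.

Transfers that depend only on the sign of a difference are classical, in continuous time~\cite{clx} and, with diminishing steps, in discrete time~\cite{zyb}. The closest antecedent of Section~\ref{sec:cuts} is the one-bit counting algorithm of~\cite{cdm}. Its analysis bounds the sum of the $k$ largest loads by a concave function of $k$, whose concavity absorbs the transfers. We use an invariant of this type. The mechanism by which MaxStep learns its steps is, to our knowledge, new.

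Quadratic lower bounds were known for smooth memoryless rules~\cite{ot} and for matching-based load balancing~\cite{dfgn}. Ours assume only the invariant, and rely on the covering technique of Angluin~\cite{angluin}.

Sections~\ref{sec:prelim} and~\ref{sec:rules} fix the model and the classes of algorithms. Sections~\ref{sec:flood} and~\ref{sec:step} present the two algorithms, and Section~\ref{sec:lower} the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical toolbox}

We write $[n]=\{1,\dots,n\}$. For $v\in\R^n$, we denote the mean by $\overline v$ and the Euclidean norm by $\|v\|$, and we let $\diam v=\max_iv_i-\min_iv_i$. For $z>0$, let $\up z$ be the least number $2^k\ge z$ with $k\in\Z$, and let $\up 0=0$. We take $\sgn 0=0$.

All graphs are bidirectional and have a self-loop at each vertex. A \emph{link} joins two distinct vertices, and a \emph{cycle} has at least three. The neighborhood of a vertex contains the vertex itself, and its degree is the size of that neighborhood. We use two known results.

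\begin{lemma}[{\cite[Lemma~9]{noot}}]\label{lem:noot}
Let $A_1,\dots,A_m$ be doubly stochastic $n\times n$ matrices with positive diagonals, whose nonzero entries are at least $\alpha$. If the union of their graphs is strongly connected and $\overline v=0$, then $\|A_m\cdots A_1v\|^2\le(1-\alpha/(2n^2))\|v\|^2$.
\end{lemma}

\begin{lemma}[Gale's theorem~\cite{gale}, for the complete graph]\label{lem:gale}
Let $\lambda\ge0$, and let $b\in\R^n$ have sum zero. Suppose that $\sum_{i\in U}b_i\le\lambda|U|(n-|U|)$ for every $U\subseteq[n]$. Then there is an antisymmetric matrix $F$ with $|F_{ij}|\le\lambda$ and $\sum_jF_{ij}=b_i$ for all $i,j$.
\end{lemma}

\subsection{Computing model}

Rounds are numbered $1,2,\dots$ In round $t$, each agent $i$ broadcasts a message $m_i(t)$ that depends only on its state. It receives the multiset of the messages of its neighborhood $\cN_i(t)$ in the graph $G(t)$, changes state, and outputs $x_i(t)$ as a function of the new state. Its initial state depends only on $\mu_i$, and $x_i(0)=\mu_i$. All agents, in networks of all sizes, run the same deterministic program. The word \emph{algorithm} always has this meaning below. Arithmetic on reals is exact.

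We write $d_i(t)=|\cN_i(t)|$ and $\Delta=\diam\mu$. The class $\cG$ consists of the dynamic graphs $(G(t))_{t\ge1}$ that are connected in every round.

\section{Rules that preserve the average}\label{sec:rules}

\subsection{Classes of algorithms and convergence}

For $0<\eps<1$, the \emph{convergence time} $T_n(\eps)$ of an algorithm is the least $T$ such that $\diam x(t)\le\eps\Delta$ for all $t\ge T$, all inputs, and all dynamic graphs of $\cG$ on $n$ agents. It is infinite if there is no such $T$.

An algorithm is \emph{average-preserving} if $\overline{x(t)}=\overline\mu$ in every round of every execution over $\cG$. It then solves average consensus as soon as $\diam x(t)\to0$. An algorithm is \emph{linear} if the map $\mu\mapsto x(t)$ is linear for every dynamic graph of $\cG$ and every $t$. These two definitions say nothing about how the algorithm works.

The next two do. An \emph{exchange algorithm} satisfies
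\begin{equation}\label{eq:exchange}
x_i(t)=x_i(t-1)+\sum_{j\in\cN_i(t)}f_t\bigl(m_i(t),m_j(t)\bigr)
\end{equation}
for antisymmetric functions $f_t$. It is average-preserving. A \emph{weight algorithm} is an exchange algorithm whose messages are pairs $(x_i,c_i)$ and whose transfers are $a(c_i,c_j)(x_j-x_i)$, for a symmetric function $a$. The \emph{control} $c_i$ is computed from a part of the state that has a fixed initial value and is updated from the received controls alone. A weight algorithm is linear.

\subsection{Example rules}

The Metropolis rule gives the link $\{i,j\}$ the weight $1/\max(d_i(t),d_j(t))$. It is not an algorithm of our model, since $m_j(t)$ cannot depend on $d_j(t)$.

MaxMetropolis is the weight algorithm with $a(c_i,c_j)=1/\max(c_i,c_j)$, where $c_i$ is the largest degree that $i$ has had so far, and at least $2$. When an agent beats its record, its update may fail to be a convex combination, and the error may grow. The analysis of~\cite{cblm} charges each agent separately for this growth. The resulting factor can be as large as $2^{\Theta(n\log n)}$, and undoing it at a rate of $1/n^3$ per round accounts for the term $n^4\log n$.

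\section{The FloodMetropolis algorithm}\label{sec:flood}

If agents pass on their degree bounds, a large error never reaches an agent without the large bound that explains it. The growth factors of different agents then no longer multiply.

\begin{algo}[FloodMetropolis, code for agent $i$]\normalfont
Initially $x_i\gets\mu_i$ and $q_i\gets2$. In each round:
\begin{enumerate}\setlength\itemsep{0pt}
\item send $(x_i,q_i)$, and receive $(x_j,q_j)$ from each $j\in\cN_i$;
\item $x_i\gets x_i+\sum_{j\in\cN_i}(x_j-x_i)/\max(q_i,q_j)$;
\item $q_i\gets\max\bigl(\max_{j\in\cN_i}q_j,\ \up{2|\cN_i|}\bigr)$, and output $x_i$.
\end{enumerate}
\end{algo}

This is a weight algorithm. We analyze it over arbitrary bidirectional dynamic graphs. An \emph{epoch} is an interval of rounds whose graphs have a connected union. Over $\cG$, every round is an epoch.

\begin{theorem}\label{thm:flood}
Run FloodMetropolis over a bidirectional dynamic graph on $n$ agents whose degrees are at most $d$. At all times, $q_i$ is a power of two smaller than $4d$, and $|x_i(t)-\overline\mu|\le2d\Delta$. If rounds $1,\dots,e$ split into $k$ epochs, then
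\[
\diam x(t)\le 8dn\,\exp\Bigl(-\frac{k}{16dn^2}\Bigr)\Delta\qquad\text{for all }t\ge e.
\]
In particular, the algorithm solves average consensus over $\cG$, with $T_n(\eps)\le\lceil16n^3\ln(8n^2/\eps)\rceil$.
\end{theorem}

Only the exponent of $q_i$ has to be stored and sent, which takes $\log_2\log_2n+O(1)$ bits. An isolated agent does not change state. An agent that has not yet started is therefore the same as an isolated one, and the theorem covers asynchronous starts.

\subsection{Technical preliminaries}

Let $q_i(t)$ be the value of $q_i$ after round $t$; it is nondecreasing in $t$. Let $R(t)=\max_i|x_i(t)-\overline\mu|$.

\begin{lemma}\label{lem:growth}
Suppose that all agents hold the same value $q^*$ after round $t_0\ge0$. Then
\[
|x_i(t)-\overline\mu|\le\frac{q_i(t)}{q^*}\,R(t_0)\qquad\text{for all $i$ and all }t\ge t_0.
\]
\end{lemma}

\begin{proof}
Translate the inputs so that $\overline\mu=0$, and let $c=R(t_0)/q^*$. We argue by induction on $t$. Put $q=q_i(t-1)$ and $q'=q_i(t)$. For each neighbor $j\ne i$, put $a_j=1/\max(q,q_j(t-1))$, and let $A=\sum_ja_j$. Then
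\[
x_i(t)=(1-A)\,x_i(t-1)+\sum_ja_jx_j(t-1),\qquad A\le\frac{d_i(t)}{q}\le\frac{q'}{2q}.
\]
If $q'=q$, then $A\le1/2$, and every neighbor has $q_j(t-1)\le q$. So $x_i(t)$ is a convex combination of numbers of modulus at most $cq$.

Otherwise $q'\ge2q$, and hence $|1-A|\le\max(1,A)\le q'/(2q)$. The first term thus has modulus at most $cq'/2$. Each term of the sum has modulus at most $a_j\,c\,q_j(t-1)\le c$, and there are at most $d_i(t)\le q'/2$ of them. In total, $|x_i(t)|\le cq'$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:flood}]
Assume again that $\overline\mu=0$. All values $q_i$ lie in $\{2,4,\dots,Q\}$, where $Q=\up{2d}<4d$. Lemma~\ref{lem:growth} with $t_0=0$ gives $R(t)\le(Q/2)R(0)\le2d\Delta$.

Call one of the $k$ epochs \emph{steady at $q$} if all agents hold the value $q$ both when it begins and when it ends. We first count the other epochs. The quantity $\max_iq_i$ increases in at most $\log_2Q-1$ epochs. Consider an epoch that is not steady and in which this maximum does not change. Some agents do not hold the maximum when it begins. The union of its graphs is connected, so at least one of them acquires the maximum. This happens at most $n-1$ times for each value of the maximum. Hence at most $n\log_2Q$ epochs are not steady.

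Since the $q_i$ are nondecreasing, the epochs that are steady at $q$ are consecutive. They form a \emph{run} of $k_q\ge0$ epochs. During this run, all degrees are at most $q/2$. Each update matrix is therefore symmetric and stochastic, with a positive diagonal and with nonzero entries at least $1/q$. So $R$ does not increase, and by Lemma~\ref{lem:noot} each epoch multiplies $\|x\|$ by at most $\exp(-1/(4qn^2))$. As $R\le\|x\|\le\sqrt n\,R$, the run multiplies $R$ by at most
\begin{equation}\label{eq:run}
\min\Bigl(1,\ \exp\Bigl(-\frac{k_q-2qn^2\ln n}{4qn^2}\Bigr)\Bigr)\le\exp\Bigl(-\frac{k_q-2qn^2\ln n}{4Qn^2}\Bigr).
\end{equation}
This inequality follows from $q\le Q$ when the numerator is nonnegative, and is trivial otherwise.

Between a nonempty run at $q$ and the next one, at $q'$, Lemma~\ref{lem:growth} shows that $R$ grows by a factor of at most $q'/q$. The lemma also applies from time $0$ to the first run, and from the last run to time $t\ge e$. These factors telescope to at most $Q/2$. We multiply the bounds~\eqref{eq:run} over $q\in\{2,4,\dots,Q\}$, using $\sum_q2q\le4Q$ and $\sum_qk_q\ge k-n\log_2Q$:
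\[
R(t)\le\frac Q2\,n\,\exp\Bigl(-\frac{k-n\log_2Q}{4Qn^2}\Bigr)R(0)\le Qn\,\exp\Bigl(-\frac{k}{4Qn^2}\Bigr)\Delta.
\]
The claim follows from $\diam x(t)\le2R(t)$ and $Q<4d$. Over $\cG$, take $k=t$ and $d=n$.
\end{proof}

\section{The MaxStep algorithm}\label{sec:step}

To go below cubic time, we give up linearity. In a \emph{sign round}, each link $\{i,j\}$ has a step $\delta_{ij}=\delta_{ji}\ge0$, and the new estimates are
\begin{equation}\label{eq:sign}
x_i'=x_i+\sum_{j\in\cN_i\setminus\{i\}}\delta_{ij}\sgn(x_j-x_i).
\end{equation}
This is an affine update with symmetric weights, namely $\delta_{ij}/|x_i-x_j|$ whenever $x_i\ne x_j$. The right step is of order $(\diam x)/n$, and it should be halved about every $n^2$ rounds. The agents know neither the diameter nor $n$, so they choose among the \emph{schedules}
\[
h_\ell(t)=\min\bigl(1,\ 2^{\ell-\lfloor t/2^\ell\rfloor}\bigr),\qquad\ell=0,1,2,\dots
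\]
We call $\ell$ the \emph{level}. An agent stays at level $\ell$ while the differences that it observes remain below the schedule of level $\ell+1$.

\begin{algo}[MaxStep, code for agent $i$]\normalfont
Initially $x_i\gets\mu_i$, $s_i\gets0$ and $\ell_i\gets0$. In round $t$:
\begin{enumerate}\setlength\itemsep{0pt}
\item send $(x_i,s_i,\ell_i)$, and receive $(x_j,s_j,\ell_j)$ from each $j\in\cN_i$;
\item $g_i\gets\max_{j\in\cN_i}|x_j-x_i|$;
\item $x_i\gets x_i+\sum_{j\in\cN_i}\max\bigl(s_ih_{\ell_i}(t),\,s_jh_{\ell_j}(t)\bigr)\sgn(x_j-x_i)$;
\item if $t=1$ then $s_i\gets\up{g_i}$, else $s_i\gets\max_{j\in\cN_i}s_j$;
\item $\ell_i\gets\max_{j\in\cN_i}\ell_j$;
\item while $s_ih_{\ell_i+1}(t)<\min(s_i,g_i)$ do $\ell_i\gets\ell_i+1$; then output $x_i$.
\end{enumerate}
\end{algo}

This is an exchange algorithm, and each of its rounds is a sign round. The loop stops because $h_\ell(t)=1$ for large $\ell$. The \emph{scale} $s_i$ is zero or a power of two, and can be sent as an exponent. The round number is stored but never sent.

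\begin{theorem}\label{thm:step}
When all agents start in round $1$, MaxStep solves average consensus over $\cG$, with
\[
T_n(\eps)\le\bigl\lceil4n^2\log_2(256n^3/\eps)\bigr\rceil.
\]
At all times, $\ell_i\le\log_2(4n^2)$ and $|x_i(t)-\overline\mu|\le2n\Delta$.
\end{theorem}

\subsection{Technical preliminaries}

\subsubsection{Cuts}\label{sec:cuts}

Assume $n\ge2$. For a nonempty proper subset $U$ of $[n]$, let $p_U=|U|(n-|U|)$, and define
\[
E_U(v)=\sum_{i\in U}(v_i-\overline v)=\frac1n\sum_{i\in U,\,j\notin U}(v_i-v_j),\qquad\Lambda(v)=\max_U\frac{E_U(v)}{p_U}.
\]
The second expression for $E_U$ gives $\Lambda(v)\le(\diam v)/n$. Singletons and their complements give $|v_i-\overline v|\le(n-1)\Lambda(v)$. Hence
\begin{equation}\label{eq:equiv}
n\Lambda(v)\le\diam v\le2n\Lambda(v).
\end{equation}
Let $\inv_U(v)$ be the number of pairs $(i,j)$ with $i\in U$, $j\notin U$ and $v_i\le v_j$.

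\begin{lemma}\label{lem:inv}
If $\Lambda(v)\le\lambda$, then $E_U(v)\le\lambda\,(p_U-\inv_U(v))$ for every $U$.
\end{lemma}

\begin{proof}
Among the matrices that Lemma~\ref{lem:gale} provides for $b_i=v_i-\overline v$, take one that minimizes $\sum_{i,j}F_{ij}^2$. We claim that $v_i\le v_j$ implies $F_{ij}\le0$. If not, then
\[
\sum_{k\ne i,j}(F_{ik}-F_{jk})=v_i-v_j-2F_{ij}<0,
\]
so $F_{ik}<F_{jk}$ for some $k\ne i,j$. Decrease $F_{ij}$ and $F_{jk}$ by a small $\eta>0$, increase $F_{ik}$ by $\eta$, and restore antisymmetry. The row sums are unchanged and the entries stay in $[-\lambda,\lambda]$. The sum of squares decreases, since $F_{ik}-F_{jk}-F_{ij}<0$. This contradiction proves the claim. The lemma now follows from $E_U(v)=\sum_{i\in U,\,j\notin U}F_{ij}$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $x'$ result from $x$ by a sign round, and let $\Lambda(x)\le\lambda$.
\begin{enumerate}\setlength\itemsep{0pt}
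\item[(a)] If all steps are at most $\lambda$, then $\Lambda(x')\le\lambda$.
\item[(b)] If the graph is connected and all steps equal $\delta\le\lambda/2$, then $\Lambda(x')\le\lambda-4\delta/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $U$, and let $I=\inv_U(x)$. A link brings something into $U$ only if its endpoints form one of these $I$ pairs. If all steps are at most $\delta$, Lemma~\ref{lem:inv} therefore gives
\[
E_U(x')\le\lambda p_U-(\lambda-\delta)I.
\]
This proves~(a). Under the assumptions of~(b), it gives $E_U(x')\le\lambda p_U-\delta$ when $I\ge1$. When $I=0$, every link leaving $U$ carries $\delta$ out of $U$. There is at least one such link, so the same inequality holds. We conclude with $p_U\le n^2/4$.
\end{proof}

\subsubsection{Schedules}

The function $h_\ell(t)$ is nonincreasing in $t$ and nondecreasing in $\ell$. It satisfies $h_\ell(t+2^\ell)\ge h_\ell(t)/2$, and $h_\ell(t)<1$ holds only if $t\ge(\ell+1)2^\ell$. Once two consecutive schedules have both started to decrease, they are far apart:
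\begin{equation}\label{eq:gap}
h_{\ell+1}(t)<1\quad\Longrightarrow\quad h_{\ell+1}(t)\ge2^{\ell+3}h_\ell(t).
\end{equation}
Indeed, the hypothesis says that $k=\lfloor t/2^{\ell+1}\rfloor$ is at least $\ell+2$. Then $h_{\ell+1}(t)=2^{\ell+1-k}$ and $h_\ell(t)\le2^{\ell-2k}$.

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
If $\Delta=0$, nothing moves and all levels stay at $0$. So assume $\Delta>0$, and hence $n\ge2$. We write $s_i(t)$, $\ell_i(t)$ and $g_i(t)$ for the values after round $t$.

Let $S=\max_is_i(1)$. Since $G(1)$ is connected, $\Delta/n\le S\le2\Delta$. The maximum reaches at least one new agent per round, so $s_i(t)=S$ for all $i$ and all $t\ge n$. We measure estimates in units of $S$, so that $S=1$. Then $\Lambda(\mu)\le1$ by~\eqref{eq:equiv}, and all steps are at most $1$. By Lemma~\ref{lem:sign}(a), $\Lambda(x(t))\le1$ for all $t$. This gives the bound on $|x_i(t)-\overline\mu|$.

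Let $L(t)=\max_i\ell_i(t)$, which is nondecreasing, and let $K$ be the integer with $2n^2\le2^K<4n^2$. We shall prove that
\begin{equation}\label{eq:goal}
L(t)\le K\quad\text{and}\quad\Lambda(x(t))\le8h_K(t)\qquad\text{for all }t.
\end{equation}

\emph{Below level $K$.} We claim that $L(t)<K$ implies $\Lambda(x(t))\le h_K(t)$. This is clear if $h_K(t)=1$. Otherwise $t\ge n$, so all scales equal $1$. The exit condition of the loop gives
\[
\min(1,g_i(t))\le h_{\ell_i(t)+1}(t)\le h_K(t)<1\qquad\text{for all }i.
\]
As $G(t)$ is connected, it follows that $\diam x(t-1)\le nh_K(t)$, and so $\Lambda(x(t-1))\le h_K(t)$. The steps of round $t$ are at most $h_K(t)$, so Lemma~\ref{lem:sign}(a) proves the claim. If $L$ never reaches $K$, this establishes~\eqref{eq:goal}.

\emph{At level $K$.} Otherwise, let $r$ be the last round with $L(r)<K$. In round $r+1$, some agent passes from $K-1$ to $K$ in its loop. This requires $h_K(r+1)<1$, so $r\ge n$. Let $u>r$ be the first round with $L(u)>K$, and let $u=\infty$ if there is none. In each round $t\le u$, all steps are at most $h_K(t)$. If $r+n<t\le u$, then level $K$ has reached every agent by the end of round $t-1$, and all steps equal $h_K(t)$.

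Put $r_m=r+m2^K$ and $a_m=h_K(r_m)$, so that $a_{m+1}\ge a_m/2$. We show by induction that $\Lambda(x(r_m))\le4a_m$ whenever $r_m<u$. The case $m=0$ follows from the claim above. Assume the bound for $m$, and suppose that $r_{m+1}<u$. In rounds $r_m+1,\dots,r_{m+1}$, all steps are at most $a_m$. In the last $n^2\le2^K-n$ of these rounds, they are all equal and at least $a_m/2$. By Lemma~\ref{lem:sign}(a), the bound $4a_m$ persists until these last rounds begin. By Lemma~\ref{lem:sign}(b), each of them lowers the bound by $2a_m/n^2$; the lemma applies because the bound stays at least $2a_m$. Hence $\Lambda(x(r_{m+1}))\le2a_m\le4a_{m+1}$, which completes the induction.

Now let $r\le t<u$, and choose $m$ with $r_m\le t<r_{m+1}$. Lemma~\ref{lem:sign}(a) gives
\begin{equation}\label{eq:track}
\Lambda(x(t))\le4a_m\le8h_K(t+1).
\end{equation}

\emph{Level $K$ is never exceeded.} Suppose that $u$ is finite. In round $u$, some agent $i$ passes from $K$ to $K+1$, so $h_{K+1}(u)<\min(1,g_i(u))$. But \eqref{eq:equiv}, \eqref{eq:track} and \eqref{eq:gap} give
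\[
g_i(u)\le\diam x(u-1)\le16n\,h_K(u)\le2^{K+3}h_K(u)\le h_{K+1}(u),
\]
a contradiction. So $u=\infty$, and~\eqref{eq:goal} holds.

In the original units, \eqref{eq:equiv} and~\eqref{eq:goal} yield
\[
\diam x(t)\le16nS\,2^{K+1-t/2^K}\le256n^3\,2^{-t/(4n^2)}\Delta.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge5$ and $0<\eps<1$. Every average-preserving algorithm satisfies
\[
T_n(\eps)\ge\frac{n^2}{10}\ln\frac1\eps,\qquad\text{and, if it is linear,}\qquad T_n(\eps)\ge\frac{n^3}{16\pi^2}\ln\frac1\eps.
\]
\end{theorem}

An average-preserving algorithm need not have the form~\eqref{eq:exchange}. It could, for instance, store transfers and apply them later. We first show that, for any fixed horizon, it nevertheless behaves like an exchange algorithm.

\subsection{From the invariant to transfers}

A \emph{padded round} is a pair $(G,P)$, where $G$ is a graph on $[n]$ and $P\subseteq[n]$. Messages are delivered along $G$, and each agent of $P$ also receives two extra copies of its own message. The round is \emph{admissible} if every connected component of $G$ contains a cycle or an agent of $P$. It is \emph{idle} if $G$ has no link and $P=[n]$. The states and outputs of an algorithm are well defined along any sequence of padded rounds.

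\begin{lemma}\label{lem:cover}
After any $T\ge1$ admissible padded rounds, the outputs of an average-preserving algorithm satisfy $\sum_ix_i(T)=\sum_i\mu_i$. If the algorithm is also linear, then $x(T)$ is a linear function of $\mu$.
\end{lemma}

\begin{proof}
For $M\ge4T+3$, consider the agents $(i,k)\in[n]\times\Z_M$, where $(i,k)$ has input $\mu_i$ and belongs to \emph{layer} $k$. We imitate a round $(G,P)$ as follows. In each component of $G$ that has a cycle, mark one link of a cycle and orient it. For all $k$, join
\begin{itemize}\setlength\itemsep{0pt}
\item $(i,k)$ to $(j,k)$, if $\{i,j\}$ is an unmarked link;
\item $(i,k)$ to $(j,k+1)$, if $i\to j$ is a marked link;
\item $(i,k)$ to $(i,k+1)$, if $i\in P$.
\end{itemize}
By induction on the rounds, $(i,k)$ goes through the same states as $i$.

The agents lying over one component of $G$ form a connected graph. Indeed, each layer of them is connected by unmarked links, and consecutive layers are joined through the marked link or through an agent of $P$. We now add all missing links inside layer $0$, in every round. The graphs become connected, so they are the first $T$ graphs of a member of $\cG$.

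Every link stays within a layer or joins consecutive layers. An agent $(i,k)$ outside layers $-T,\dots,T$ is thus unaffected by the added links, and outputs $x_i(T)$. This proves the statement on linearity. The outputs in layers $-T,\dots,T$ depend only on layers $-2T,\dots,2T$, so their sum $c$ does not depend on $M$. Since the average is preserved,
\[
(M-2T-1)\sum_ix_i(T)+c=M\sum_i\mu_i.
\]
Subtract this identity for $M$ from the one for $M+1$.
\end{proof}

Fix an average-preserving algorithm and a horizon $T\ge1$. For a state $\sigma$ and $0\le\tau\le T$, let $Y_\tau(\sigma)$ be the output produced from $\sigma$ after $T-\tau$ idle rounds. For two states $\sigma,\sigma'$ and $\tau\ge1$, let
\[
\varphi_\tau(\sigma,\sigma')=Y_\tau(\sigma^+)-Y_{\tau-1}(\sigma),
\]
where $\sigma^+$ is reached from $\sigma$ on receiving three copies of the message of $\sigma$ and one copy of the message of $\sigma'$.

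\begin{lemma}\label{lem:transfers}
Consider $T$ ordinary rounds in which every component of every graph contains a cycle. Let $\sigma_i(\tau)$ be the state of $i$ after round $\tau$, and let $y_i(\tau)=Y_\tau(\sigma_i(\tau))$. Then $y(0)=\mu$, $y(T)=x(T)$, and
\[
y_i(\tau)=y_i(\tau-1)+\sum_{j\in\cN_i(\tau)\setminus\{i\}}\varphi_{ij}(\tau),\qquad\text{where}\quad\varphi_{ij}(\tau)=\varphi_\tau\bigl(\sigma_i(\tau-1),\sigma_j(\tau-1)\bigr).
\]
Moreover, $\varphi_{ij}(\tau)=-\varphi_{ji}(\tau)$ for all $i\ne j$.
\end{lemma}

The point is that the numbers $\varphi_{ij}(\tau)$ are determined before the graph of round $\tau$ is chosen.

\begin{proof}
The equality $y(T)=x(T)$ holds by definition. The equality $y(0)=\mu$ is Lemma~\ref{lem:cover} for a single agent and $T$ idle rounds.

Fix the first $\tau-1$ rounds. For $N\subseteq[n]\setminus\{i\}$, let $\Phi_i(N)$ be the value that $y_i(\tau)$ takes if, in round $\tau$, agent $i$ is padded and is linked exactly to the agents of $N$. Thus $\Phi_i(\emptyset)=y_i(\tau-1)$ and $\Phi_i(\{j\})-\Phi_i(\emptyset)=\varphi_{ij}(\tau)$.

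For any graph $G$, the round $(G,[n])$ is admissible, and so are idle rounds. By Lemma~\ref{lem:cover}, the sum $\sum_i\Phi_i(N_i)$ is therefore the same for all $G$, where $N_i$ is the set of agents linked to $i$ in $G$. Let $j\notin N\cup\{i\}$. Take the graph whose only links join $i$ to $N$, and add the link $\{i,j\}$. Only two terms of the sum change, so
\[
\Phi_i(N\cup\{j\})-\Phi_i(N)=-\varphi_{ji}(\tau).
\]
For $N=\emptyset$, this is antisymmetry. By induction on $|N|$, it then gives $\Phi_i(N)=y_i(\tau-1)+\sum_{j\in N}\varphi_{ij}(\tau)$.

Finally, both $(G(\tau),\emptyset)$ and $(G(\tau),\{i\})$ are admissible. They lead to the same state for every agent other than $i$. By Lemma~\ref{lem:cover}, they lead to the same $y_i(\tau)$, which is thus $\Phi_i(\cN_i(\tau)\setminus\{i\})$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $T=T_n(\eps)$ is finite. It is positive since $\eps<1$, and we take it as the horizon.

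\emph{The general bound.} Fix a set $U$ of $\lfloor n/2\rfloor$ agents, and let $p=p_U=\lfloor n^2/4\rfloor$. Give input $1$ to the agents of $U$ and input $0$ to the others, so that $\Delta=1$ and $E_U(\mu)=p/n$. Each of our graphs consists of a clique on $U$, a clique on its complement, and a nonempty set $C$ of links between the two. It is connected, and it has a cycle because $n\ge5$. By Lemma~\ref{lem:transfers},
\[
E_U(y(\tau))=E_U(y(\tau-1))+\sum_{(i,j)\in C}\varphi_{ij}(\tau),
\]
where links are written with $i\in U$. Let $E=E_U(y(\tau-1))$, and suppose that $E>0$; the other sign is symmetric. If some pair across the cut has $\varphi_{ij}(\tau)\ge-2E/(p+1)$, we let $C$ consist of this pair alone. Otherwise we let $C$ contain all $p$ pairs, and then $E_U(y(\tau))<E-2pE/(p+1)$. In both cases,
\begin{equation}\label{eq:rho}
|E_U(y(\tau))|\ge\rho\,|E_U(y(\tau-1))|,\qquad\text{where}\quad\rho=\frac{p-1}{p+1}.
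\end{equation}
Since $|E_U(v)|\le(p/n)\diam v$, we obtain $\eps\ge\diam x(T)\ge\rho^T$. Finally, $\ln(1/\rho)\le2/(p-1)\le10/n^2$.

\emph{The linear bound.} Identify the agents with $\Z_n$. Each of our graphs is either the ring or the complete graph. Fix the first $\tau-1$ graphs, and write $\sigma_i(\mu)$ for the state of $i$ after these rounds on input $\mu$. By symmetry, the states $\sigma_i(0)$ on the zero input are all equal to one state $\sigma^0$.

Run two disjoint copies of the network, on inputs $\mu$ and $\mu'$. These rounds are admissible. The number $\varphi_\tau(\sigma_i(\mu),\sigma_j(\mu'))$ is the difference between the outputs of $i$ in two admissible continuations. In one, all further rounds are idle. The other differs only by a link, in round $\tau$, from $i$ in the first copy to $j$ in the second. By Lemma~\ref{lem:cover}, this number is linear in $(\mu,\mu')$. By Lemma~\ref{lem:transfers}, it changes sign when the two states are swapped. Setting $\beta_j(\mu)=\varphi_\tau(\sigma^0,\sigma_j(\mu))$ and writing $(\mu,\mu)=(\mu,0)+(0,\mu)$, we get
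\[
\varphi_{ij}(\tau)=\beta_j(\mu)-\beta_i(\mu).
\]
The map $\beta\colon\R^n\to\R^n$ is linear. It commutes with the rotations and reflections of $\Z_n$, because they are automorphisms of all our graphs and the agents are anonymous. Its matrix is therefore a symmetric circulant.

We now take $\mu_i=\cos(2\pi i/n)$. This is an eigenvector of $\beta$, with some eigenvalue $b_\tau$ that does not depend on the graph of round $\tau$. It is also an eigenvector of the Laplacians of the ring and of the complete graph, with respective eigenvalues
\[
\theta=2-2\cos(2\pi/n)\le4\pi^2/n^2\qquad\text{and}\qquad n.
\]
By Lemma~\ref{lem:transfers} and induction, $y(\tau)=z_\tau\mu$, with $z_0=1$. Here $z_\tau$ is $z_{\tau-1}-b_\tau\theta$ or $z_{\tau-1}-b_\tau n$, according to our choice of graph. The identity
\[
(n-\theta)z_{\tau-1}=n(z_{\tau-1}-b_\tau\theta)-\theta(z_{\tau-1}-b_\tau n)
\]
shows that one of the two choices gives
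\begin{equation}\label{eq:kappa}
|z_\tau|\ge\kappa\,|z_{\tau-1}|,\qquad\text{where}\quad\kappa=\frac{n-\theta}{n+\theta}.
\end{equation}
Hence $\eps\ge\kappa^T$. As $\theta\le n/2$ for $n\ge5$, we have $\ln(1/\kappa)\le2\theta/(n-\theta)\le16\pi^2/n^3$.
\end{proof}

\subsection{The cost of learning}

An exchange algorithm must make its first transfer without knowing how many links will carry it. This is the source of the factor $n$ inside the logarithm.

\begin{theorem}\label{thm:logn}
For every exchange algorithm that solves average consensus over $\cG$, there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<\eps<1$. Some execution on $n$ agents with $\Delta>0$ reaches $\diam x(t)\ge cn\Delta$, and
\[
T_n(\eps)\ge\frac{n^2}{20}\ln\frac n\eps.
\]
For a weight algorithm, moreover, $T_n(\eps)\ge\dfrac{n^3}{32\pi^2}\ln\dfrac n\eps$.
\end{theorem}

\begin{proof}
Consider the static ring of four agents with inputs $0,1,0,1$. Agents with equal inputs always have equal states. Since the estimates converge, there is a first round $t_0$ in which a link transfers a nonzero amount $\phi$ to its endpoint with input $0$.

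Now take $n$ large, and give agent $i$ the input $i\bmod2$. Use the path $1,2,\dots,n$ in all rounds before $t_0$. In round $t_0$, the agents $t_0,\dots,n+1-t_0$ send the same messages as their counterparts in the ring. Let $U$ be the set of even agents, and define $p$ and $\rho$ as above. Compare two graphs for round $t_0$: the path, and the path with all missing links added between these inner agents when their parities differ. At least $(n/2-t_0)^2-n\ge p/2$ links are added, and each contributes $\phi$ to $E_U(x(t_0))$. One of the two graphs therefore gives $|E_U(x(t_0))|\ge|\phi|p/4$.

From then on, we choose the graphs as for~\eqref{eq:rho}, using the transfers of~\eqref{eq:exchange} in place of $\varphi_{ij}$. For all $t\ge t_0$, we get $\diam x(t)\ge(|\phi|n/4)\rho^{t-t_0}$. This proves the first claim. For large $n$, we have $|\phi|n/4\ge\sqrt n>\eps$. Hence $T=T_n(\eps)$ exceeds $t_0$, and if it is finite then $\sqrt n\,\rho^T\le\eps$. The bound follows from $\ln(\sqrt n/\eps)\ge\frac12\ln(n/\eps)$.

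Consider now a weight algorithm. Over a sequence of regular graphs, all agents have the same control, so all links have the same weight in each round. On the static ring, these weights do not depend on $n$. They are not all zero; let $w$ be the first nonzero one, and let $t_1$ be its round. Take $\mu_i=\cos(2\pi i/n)$. Use the ring before round $t_1$ and the complete graph in round $t_1$. Then $x(t_1)=(1-wn)\mu$, and $|1-wn|\ge\sqrt n$ for large $n$. Each later round multiplies $x$ by $1-w'\theta$ or by $1-w'n$, at our choice, where $w'$ is the weight of that round. So we can maintain~\eqref{eq:kappa}, and we conclude in the same way.
\end{proof}

\begin{proposition}\label{prop:bits}
Suppose that a weight algorithm satisfies $T_m(\eps)\le Cm^3\ln(m/\eps)$ for some $C>0$, all $m\ge5$ and all $0<\eps<1$. Then it uses $\Omega(\log n)$ distinct controls over the networks of at most $n$ agents. Its controls therefore need $\log_2\log_2n-O(1)$ bits.
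\end{proposition}

\begin{proof}
Let $\eta=\min(1,1/(16\pi^2C))$, and run the algorithm on $m\ge5$ agents with the cosine input. In a round with common weight $w$, use the ring if $0<w<2/m$, and the complete graph otherwise. In the second case, $|1-wm|\ge1$.

Suppose that $w$ never lies in $[\eta/m,2/m)$. Then each round multiplies the diameter by at least $1-4\pi^2\eta/m^3\ge\exp(-1/(2Cm^3))$. Hence $T_m(\eps)\ge2Cm^3\ln(1/\eps)$, which contradicts the hypothesis for $\eps<1/m$. So some control $c$ used on $m$ agents has $a(c,c)\in[\eta/m,2/m)$. These intervals are disjoint for $m=5\lceil2/\eta\rceil^k$, $k=0,1,2,\dots$
\end{proof}

\section{Discussion}

For anonymous agents without knowledge of the network, preserving the average costs a quadratic number of rounds. Requiring linearity as well costs a further factor of $n$. Both orders are attained with a single real estimate per message and a constant number of learned parameters. The two algorithms let the estimates stray from the average by $O(n\Delta)$, and Theorem~\ref{thm:logn} shows that no exchange algorithm does better.

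The two upper bounds have different scopes. FloodMetropolis uses no clock, and has bounded memory apart from its estimate. It converges over every bidirectional dynamic graph that never splits permanently. MaxStep is faster, but it counts rounds from a common start, and we have analyzed it only for graphs that are connected in each round. We do not know whether an average-preserving algorithm with short messages can converge in $O(n^2\log(n/\eps))$ epochs when epochs have unbounded length.

The lower bounds use the fact that one program must preserve the average in networks of every size, so they do not apply to agents that know $n$. For average-preserving algorithms that are not exchange algorithms, they also leave a gap of a factor $\log n$ when $\eps$ is constant.

\begin{thebibliography}{99}\small

\bibitem{angluin} D.~Angluin. Local and global properties in networks of processors. In \emph{STOC}, pages 82--93, 1980.

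\bibitem{befghk} P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, T.~G\"otte, L.~R.~Hintze, and D.~Kaaser. Counting in dynamic networks via load balancing. arXiv:2612.31622, 2026.

\bibitem{cdm} N.~Castronuovo, A.~Dennunzio, and L.~Margara. From one bit to logarithmic messages: efficient computation in anonymous dynamic networks. arXiv:2612.40541.

\bibitem{cblm} B.~Charron-Bost and P.~Lambein-Monette. Average consensus: a little learning goes a long way. arXiv preprint, October 2020.

\bibitem{cblm22} B.~Charron-Bost and P.~Lambein-Monette. Computing outside the box: average consensus over dynamic networks. In \emph{SAND}, LIPIcs 221, pages 10:1--10:16, 2022.

\bibitem{clx} G.~Chen, F.~L.~Lewis, and L.~Xie. Finite-time distributed consensus via binary control protocols. \emph{Automatica}, 47(9), 2011.

\bibitem{dlv} G.~A.~Di~Luna and G.~Viglietta. Optimal computation in leaderless and multi-leader disconnected anonymous dynamic networks. In \emph{DISC}, 2023.

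\bibitem{dfgn} M.~Dinitz, J.~Fineman, S.~Gilbert, and C.~Newport. Load balancing with bounded convergence in dynamic networks. In \emph{INFOCOM}, 2017.

\bibitem{gale} D.~Gale. A theorem on flows in networks. \emph{Pacific Journal of Mathematics}, 7:1073--1082, 1957.

\bibitem{gmps} S.~Gilbert, U.~Meir, A.~Paz, and G.~Schwartzman. On the complexity of load balancing in dynamic networks. In \emph{SPAA}, 2021. arXiv:2105.13194.

\bibitem{km} D.~R.~Kowalski and M.~A.~Mosteiro. Polynomial counting in anonymous dynamic networks with applications to anonymous dynamic algebraic computations. \emph{Journal of the ACM}, 67(2), 2020.

\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N.~Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control}, 54(11):2506--2517, 2009.

\bibitem{ot} A.~Olshevsky and J.~N.~Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. \emph{IEEE Transactions on Automatic Control}, 56(11), 2011.

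\bibitem{xbl} L.~Xiao, S.~Boyd, and S.~Lall. A scheme for robust distributed sensor fusion based on average consensus. In \emph{IPSN}, pages 63--70, 2005.

\bibitem{zyb} J.~Zhang, K.~You, and T.~Ba\c{s}ar. Distributed discrete-time optimization in multi-agent networks using only sign of relative state. arXiv:1709.08360, 2017.

\end{thebibliography}

\end{document}
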